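\documentclass[english,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm{w}}}
\newcommand{\bl}[1]{\|#1\|_{\mathrm{BL}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\FT}{\mathsf{F}}

\begin{document}
\title{Multilevel Eigenstructure Analysis and Sharp Error Rates for Source Localization without Energy-decay Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The localization of sources from $M$ randomly placed power measurements is studied when each source generates a separable field with an unknown symmetric signature. For one source, Chen and Mitra obtained a squared error of order $M^{-3}(\log M)^{6}$, conditional on an unproved property of matrix completion. Without that condition, it is shown that the minimax mean squared error has exact order $M^{-2\beta-1}+\sigma^{2}/M$, where $\beta\ge1$ is the smoothness of the signature and $\sigma^{2}$ is the noise variance. One estimator, built from truncated singular value decompositions, attains this rate for all $\beta$ and $\sigma$. For a nonparametric class that contains the Gaussian field, the noise-free minimax error is $M^{-\Theta(M)}$. Both rates extend to any fixed number of sources with unknown powers, separated coordinates, and a generic signature.
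\end{abstract}

\section{Introduction}

Locating a source from received power is difficult when the medium is poorly known, as it usually is under water. Likelihood methods \cite{SheHu} need a law relating power to range. Model-free methods rely instead on the shape of the field, and have been developed for adaptive sampling \cite{Cho,Nar} and for random sampling \cite{CM17,CM19}. This paper concerns random sampling.

Chen and Mitra \cite{CM17} considered a separable field with a symmetric, unimodal, Lipschitz signature. They bin $M$ noise-free samples into an $n\times n$ matrix with $n(\log n)^2\asymp M$, complete the matrix, and find the centers of symmetry of its singular vectors. Their Theorem~1 bounds the error for one source. For a Gaussian field it gives a squared error of order $n^{-3}\asymp M^{-3}(\log M)^6$. Their later work \cite{CM19} treats radial fields, with noise-free rates $M^{-1.5}$ and $M^{-2+\alpha}$ for some $\alpha\in(0,\frac12)$. We know of no better published rate for the separable model.

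The theorem in \cite{CM17} leaves several questions open. It assumes an inequality for the singular vector error that is supported only by simulation, and it neglects the energy outside the observed area. It does not cover measurement noise or a second source, and it comes with no lower bound. The present paper gives the following answers.
\begin{itemize}
\item For a signature of smoothness $\beta$, the mean squared error (MSE) is $O(M^{-2\beta-1}+\sigma^2/M)$, with neither $\beta$ nor $\sigma$ known. In particular, every signature allowed in \cite{CM17} has noise-free MSE $o(M^{-3})$.
\item For the Gaussian field, and for all entire signatures of similar growth, the noise-free MSE is at most $M^{-cM}$.
\item Both bounds hold for any fixed number of sources, under separation and non-degeneracy conditions.
\item The first bound is optimal up to a constant factor for every $\beta\ge1$. The second is optimal up to the value of $c$.
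\end{itemize}

Several ingredients come from earlier work. Repeated sampling of a residual is due to \cite{WW,Krieg}, its use for variance reduction goes back to \cite{Bak}, and iterated rank truncation is singular value projection \cite{JMD}. Low rank control variates were suggested in \cite{Nak}. For functions of mixed smoothness $\beta$, Krieg \cite{Krieg} obtains $L^2$ error $(M^{-1}\log M)^{\beta}$ from uniform samples, which is optimal without a rank constraint; see \cite{AG} for unknown smoothness. Rank-one functions can be recovered at rate $M^{-\beta}$ from chosen points \cite{BDDG}. Here that rate is reached from uniform samples for any fixed rank, with no incoherence or spectral gap condition.

For several sources, the closest identifiability result we know is that of Gassiat and Rousseau \cite{GR} on translation mixtures, which uses the distribution on the whole plane. Work on blind spike localization such as \cite{DW} places the unknown response in a known subspace. Our stability theorem uses a bounded window and no such subspace.

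Section~\ref{sec:model} sets up the model. Sections~\ref{sec:single} and~\ref{sec:multi} treat one source and several sources. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{System Model}\label{sec:model}

Scale the target area to $\mathcal A=[-\frac12,\frac12]^2$. There are $K$ sources at unknown points $\mathbf s_k=(a_k,b_k)\in[-r,r]^2$, where $K$ and $r\in(0,\frac12)$ are known. The power field is
\begin{equation}\label{eq:model}
h(x,y)=\sum_{k=1}^K\alpha_k\,u(x-a_k)\,u(y-b_k),
\end{equation}
with unknown powers $\alpha_k>0$ and unknown signature $u$. The conditions on $u$ in \cite{CM17} are
\begin{enumerate}
\item[a)] $u\ge0$,
\item[b)] $u(x)=u(-x)$,
\item[c)] $u'(x)<0$ for $x>0$,
\item[d)] $u$ is Lipschitz, and
\item[e)] $\|u\|_2=1$.
\end{enumerate}
We assume a), b) and e) throughout, and c) and d) only where stated. Any share of the energy may lie outside $\mathcal A$.

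The data are independent uniform points $\mathbf z_l=(x_l,y_l)\in\mathcal A$ and the values $Y_l=h(\mathbf z_l)+\xi_l$, $1\le l\le M$. The $\xi_l$ are i.i.d., independent of the points, with mean zero and variance $\sigma^2\ge0$. Unlike the binning in \cite{CM17}, our estimators use the exact points. The localization error is
\[
\mathcal E=\min_{\iota}\max_k\|\hat{\mathbf s}_k-\mathbf s_{\iota(k)}\|,
\]
where $\iota$ ranges over permutations.

Write $\FT u(\omega)=\int u(x)e^{-2\pi\mathrm i\omega x}dx$. Two classes of fields are considered, both with $1/B\le\alpha_k\le B$. In the class $\mathcal F_\beta(B)$, where $\beta>0$,
\begin{equation}\label{eq:smooth}
\int_{|\omega|\ge T}|\FT u(\omega)|^2d\omega\le B^2T^{-2\beta}\quad\text{for all }T>0.
\end{equation}
This holds for some $B$ whenever $u$ has $\beta$ derivatives in $L^2$. In the class $\mathcal G(B)$, the signature extends to an entire function with $|u(\zeta)|\le Be^{B|\zeta|^2}$. The Gaussian signature $(2\gamma/\pi)^{1/4}e^{-\gamma x^2}$ meets each of these conditions for large $B$.

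Let $\rho=\frac12(\frac12-r)$, $J=[-\rho,\rho]$ and $I=[-r-\rho,r+\rho]$. For an interval $S$, let $\Psi_S$ be the set of real 1-Lipschitz functions on $\R$ that vanish outside $S$. Estimates are compared in the weak seminorms
\begin{align*}
\|f\|_S&=\sup_{\psi\in\Psi_S}\Big|\int\psi f\Big|,\\
\wn{\mu}&=\sup_{\phi,\psi\in\Psi_I}\Big|\int\phi(x)\psi(y)\,d\mu(x,y)\Big|.
\end{align*}
A function is identified with the measure that has it as density. The constants $c,C>0$ may change from line to line. They may depend on $K$, $r$ and the parameters of the class, but never on $M$ or $\sigma$.

\section{Multilevel Eigenstructure Analysis for\\Single Source Localization}\label{sec:single}

We first estimate the field in $\wn{\cdot}$, and then read off the location. The field estimates are stated for every $K$, since Section~\ref{sec:multi} uses them again.

\subsection{Observation Matrix Construction}

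Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ on $I$. Put $f(x,y)=\chi(x)\chi(y)h(x,y)$. For a complex measure $\mu$ on $\mathcal A$, let $\mathbf X(\mu)$ be the matrix with entries $\int e^{-2\pi\mathrm i(px+qy)}d\mu$, $p,q\in\mathbb Z$. The ideal observation matrix $\mathbf H=\mathbf X(f)$ has rank at most $K$.

Let $D_0=\{0\}$ and $D_i=\{p\in\mathbb Z:2^{i-1}\le|p|<2^i\}$ for $i\ge1$. The projection $\mathcal P_m$ keeps the blocks $D_i\times D_j$ with $i+j\le m$ and sets all other entries to zero.

Given an approximation $g$ of $f$ and a batch of $N$ unused samples, define
\begin{equation}\label{eq:mu}
\mu_g=g+\frac1N\sum_lR_l\delta_{\mathbf z_l},\quad R_l=\chi(x_l)\chi(y_l)Y_l-g(\mathbf z_l).
\end{equation}
This is an unbiased estimate of $f$, and its variance falls as $g$ improves. Algorithm~\ref{alg} alternates between \eqref{eq:mu} and a truncated singular value decomposition (SVD).

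\begin{algorithm}
\begin{enumerate}
\item Set $g=0$. Let $m_*$ be the largest integer with $2^{m_*+20}K\le M$. If $m_*<0$, skip Step 2).
\item For $m=0,\dots,m_*$, repeat the following $m_*-m+1$ times. Form $\mu_g$ from $N=2^{m+17}K$ unused samples. Replace $g$ by the trigonometric polynomial whose coefficient matrix is the rank-$K$ truncated SVD of $\mathcal P_m\mathbf X(\mu_g)$.
\item Output $\mu=\mu_g$, formed from all remaining samples.
\end{enumerate}
\caption{Multilevel estimate of the field}\label{alg}
\end{algorithm}

Step 2) uses at most $2^{m_*+19}K\le M/2$ samples. The repetitions at coarse levels are cheap, and they remove the need to know $\beta$. The numerical constants are chosen for a short proof and are not optimized.

\begin{lem}[Field estimation]\label{lem:field}
For every $K\ge1$, $\beta>0$ and $h\in\mathcal F_\beta(B)$, the final $g$ and $\mu$ of Algorithm~\ref{alg} satisfy
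\begin{align*}
\E\|g-f\|_2^2&\le CM^{-2\beta}+\sigma^2,\\
\E\wn{\mu-h}^2&\le C\big(M^{-2\beta-1}+\sigma^2/M\big).
\end{align*}
\end{lem}

\subsection{Location Estimator Based on Symmetry}

Let $K=1$. As in \cite{CM17}, we look for a center of symmetry, but with a statistic that is linear in the field estimate. Put
\[
\psi_{\mathrm o}(x)=\tfrac\rho\pi\sin(\tfrac{\pi x}\rho)\mathbf 1_J(x),\qquad\psi_{\mathrm e}(y)=(r+\rho-|y|)_+,
\]
and define
\begin{equation}\label{eq:est}
\hat a_1\in\operatorname*{argmin}_{|t|\le r}\Big|\int\psi_{\mathrm o}(x-t)\psi_{\mathrm e}(y)\,d\mu\Big|.
\end{equation}
Exchanging the axes gives $\hat b_1$. With $Q(t)=\int\psi_{\mathrm o}(x)u(x-t)dx$, the sensitivity of this estimator is measured by
\[
\lambda_1(u)=\min\Big\{\int(\rho-|x|)_+u(x)dx,\ \inf_{0<t\le2r}\frac{Q(t)}t\Big\}.
\]

\begin{lem}[Single source stability]\label{lem:one}
Properties a)--e) imply $\lambda_1(u)>0$. Whenever $\lambda_1(u)>0$, the estimator \eqref{eq:est} satisfies, for every $\mu$,
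\[
\mathcal E\le\frac{2\sqrt2\,\wn{\mu-h}}{\alpha_1\lambda_1(u)^2}.
\]
\end{lem}

For $\lambda>0$, let $\mathcal F_\beta(B,\lambda)$ and $\mathcal G(B,\lambda)$ be the subclasses in which $\lambda_1(u)\ge\lambda$. Lemmas~\ref{lem:field} and~\ref{lem:one} together give the main bound.

\begin{thm}[Localization error bound]\label{thm:main}
Let $K=1$ and apply \eqref{eq:est} to the output of Algorithm~\ref{alg}. For every $\beta>0$, $\sigma\ge0$ and $h\in\mathcal F_\beta(B,\lambda)$,
\begin{equation}\label{eq:rate}
\E\,\mathcal E^2\le C\big(M^{-2\beta-1}+\sigma^2/M\big).
\end{equation}
The estimator does not depend on $\beta$, $B$, $\lambda$ or $\sigma$.
\end{thm}

\begin{cor}[Lipschitz signatures]\label{cor:lip}
For every fixed single source field with properties a)--e), the same estimator has $\E\,\mathcal E^2=o(M^{-3})$ when $\sigma=0$.
\end{cor}

For comparison, the bound on the error in \cite[Thm.~1]{CM17} has the form $\frac12\tau^{-1}(1-Cn^{-3})$, where $\tau$ is the autocorrelation of $u$. Since $1-\tau(t)\le t^2\|u'\|_2^2/2$, its square is never of smaller order than $M^{-3}(\log M)^6$. Corollary~\ref{cor:lip} therefore improves it for every admissible signature. Extra smoothness makes the gain polynomial. The Laplacian signature $\sqrt\gamma e^{-\gamma|x|}$ has $\beta=\frac32$ and MSE $O(M^{-4})$, and two derivatives in $L^2$ give $O(M^{-5})$.

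\subsection{Gaussian-type Fields}

For the noise-free Gaussian field, Theorem~\ref{thm:main} already gives decay faster than every power of $M$. A different field estimate reaches the optimal order. Let $n=\lfloor M/(8K)\rfloor$. Let $\mathcal Q_K$ be the set of sums of $K$ products $p(x)q(y)$ of real polynomials of degree less than $n$. Choose $g\in\mathcal Q_K$ for which
\begin{equation}\label{eq:poly}
\max_l|g(\mathbf z_l)-Y_l|
\end{equation}
is within $M^{-M}$ of its infimum.\footnote{Here and in Section~\ref{sec:multi}, take the first such element of a fixed dense sequence of candidates. This makes the choice measurable.}

\begin{lem}[Low rank polynomial fit]\label{lem:poly}
Let $K\ge1$, $\sigma=0$, $n\ge4$ and $h\in\mathcal G(B)$. Then $\wn{g-h}\le C^nn^{-n/4}$ outside an event of probability at most $C^Mn^{-M/16}$.
\end{lem}

The error $\mathcal E$ is bounded, so Lemmas~\ref{lem:one} and~\ref{lem:poly} bound the MSE by $C^nn^{-n/2}+C^Mn^{-M/16}$. This proves the next result.

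\begin{thm}[Squared error in Gaussian-type fields]\label{thm:gauss}
Let $K=1$ and $\sigma=0$, and apply \eqref{eq:est} to $\mu=g$. For all sufficiently large $M$ and all $h\in\mathcal G(B,\lambda)$,
\begin{equation}\label{eq:grate}
\E\,\mathcal E^2\le M^{-M/(20K)}.
\end{equation}
\end{thm}

This replaces the rate $M^{-3}(\log M)^6$ of \cite[Cor.~1]{CM17}. The estimator uses no Gaussian model and does not depend on $B$ or $\lambda$.

\section{Multiple Source Localization}\label{sec:multi}

Several sources cannot always be identified. Let $w$ be a Gaussian, and let $u_i\propto w(\cdot-d_i)+w(\cdot+d_i)$ for small $0<d_1<d_2$. Four sources at $(\pm d_1,\pm d_1)$ with signature $u_2$ produce the same field as four sources at $(\pm d_2,\pm d_2)$ with signature $u_1$ and suitable powers. For $K\ge2$ we therefore assume, for a known $\Delta\in(0,1)$, that
\begin{equation}\label{eq:sep}
|a_k-a_l|\ge\Delta,\quad|b_k-b_l|\ge\Delta\qquad(k\ne l).
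\end{equation}
The value of $\Delta$ may be far below the width of $u$, so the field may still have only one peak.

\subsection{The Non-degeneracy Property}

Translates of $u$ must also be distinguishable inside the window. Let $\mathcal N$ be the set of real measures made of at most $K$ atoms in $[-2r,2r]$, any two at least $\Delta$ apart. Let $\bl{\nu}$ be the supremum of $\int F\,d\nu$ over 1-Lipschitz $F$ with $|F|\le1$. For $K\ge2$, define
\[
\lambda_K(u)=\inf_{\nu\ne\tilde\nu\in\mathcal N}\frac{\|(\nu-\tilde\nu)*u\|_J}{\bl{\nu-\tilde\nu}}.
\]
For $K\ge2$, the classes $\mathcal F_\beta(B,\lambda)$ and $\mathcal G(B,\lambda)$ are defined by requiring \eqref{eq:sep} and $\lambda_K(u)\ge\lambda$.

\begin{lem}[Non-degeneracy]\label{lem:nondeg}
\begin{enumerate}
\item For $K\ge1$ and even $u,v\in L^2$, we have $|\lambda_K(u)-\lambda_K(v)|\le\|u-v\|_2$.
\item Suppose that, for every finite set of distinct $t_i\in[-2r,2r]$, the distributions $u(\cdot-t_i)$ and $u'(\cdot-t_i)$ are linearly independent on $(-\rho,\rho)$. Then $\lambda_K(u)>0$ for all $K\ge2$.
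\item For $K\ge2$, every Gaussian has $\lambda_K>0$. The signatures with $\lambda_K>0$ are open and dense, in the $L^2$ norm, among all signatures.
\end{enumerate}
\end{lem}

\subsection{Source Detection}

Call $\tilde h$ a \emph{candidate} if it has the form \eqref{eq:model} with real powers, an even signature in $L^2$, and $K$ sources in $[-r,r]^2$ that obey \eqref{eq:sep}. A candidate need not be smooth or non-degenerate.

\begin{thm}[Stability for $K$ sources]\label{thm:stab}
Let $K\ge2$. Suppose that $h$ satisfies \eqref{eq:sep}, $1/B\le\alpha_k\le B$ and $\lambda_K(u)\ge\lambda$. Then the sources of every candidate $\tilde h$ have error $\mathcal E\le C\wn{\tilde h-h}$.
\end{thm}

Given a field estimate $\mu$, choose a candidate for which $\wn{\tilde h-\mu}$ is within $M^{-M}$ of its infimum, and report its sources. Since $h$ is itself a candidate,
\[
\wn{\tilde h-h}\le2\wn{\mu-h}+M^{-M}.
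\]
Lemmas~\ref{lem:field} and~\ref{lem:poly} now give the following.

\begin{cor}[Error bounds for $K$ sources]\label{cor:multi}
Let $K\ge2$. With $\mu$ from Algorithm~\ref{alg}, the bound \eqref{eq:rate} holds on $\mathcal F_\beta(B,\lambda)$. With $\sigma=0$ and $\mu=g$ from \eqref{eq:poly}, the bound \eqref{eq:grate} holds on $\mathcal G(B,\lambda)$ for all sufficiently large $M$.
\end{cor}

These estimators use only $K$, $r$ and $\Delta$. They need neither equal powers nor a search over rotations.

\section{Lower Bounds}\label{sec:lower}

The rates above are optimal on every class that contains one admissible field with room to spare.

\begin{thm}[Optimality]\label{thm:lower}
Let $K\ge1$. Let $h_*$ be a field with properties a)--e) and sources in $(-r,r)^2$. There are $c,C>0$, which may also depend on $h_*$, such that the following hold for all sufficiently large $M$ and every estimator.
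\begin{enumerate}
\item Let $\beta\ge1$ and $h_*\in\mathcal F_\beta(B/2,2\lambda)$, and let the noise be Gaussian with $0\le\sigma\le1$. Then some field in $\mathcal F_\beta(B,\lambda)$ with properties a)--e) has
\[
\E\,\mathcal E^2\ge c\big(M^{-2\beta-1}+\sigma^2/M\big).
\]
\item Let $h_*\in\mathcal G(B/2,2\lambda)$ and $\sigma=0$. Then some field in $\mathcal G(B,\lambda)$ with properties a)--e) has $\E\,\mathcal E^2\ge M^{-CM}$.
\end{enumerate}
\end{thm}

By Lemmas~\ref{lem:one} and~\ref{lem:nondeg}, a Gaussian field can serve as $h_*$ when $B$ is large and $\lambda$ is small. The proof moves the sources and deforms the signature at the same time, so that every noise-free measurement stays fixed.

\section{Conclusions}\label{sec:concl}

This paper determined the minimax localization error in the separable model of \cite{CM17}. Its order is $M^{-2\beta-1}+\sigma^2/M$ for signatures of smoothness $\beta\ge1$, and $M^{-\Theta(M)}$ for noise-free Gaussian-type fields. For one source, the first rate is reached by truncated SVDs and two one-dimensional searches. The polynomial fit and the multiple source fit are non-convex, and no efficient algorithm is claimed for them. Sources that share a coordinate are not covered, and the best dependence on $K$ and $\Delta$ remains open.

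\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:field}}

Let $\|\cdot\|$ be the spectral norm, and let $\mathbf Z_{[ij]}$ be the block $D_i\times D_j$ of a matrix $\mathbf Z$. Blocks with the same value of $i+j$ share no row or column. Hence
\begin{equation}\label{eq:block}
\|\mathbf Z\|\le\sum_{k\ge0}\max_{i+j=k}\fn{\mathbf Z_{[ij]}}.
\end{equation}

\subsubsection{Truncation Error}
Fix $a\in[-r,r]$ and $T\ge1$. Split $u(\cdot-a)=u_{\rm lo}+u_{\rm hi}$ at frequency $|\omega|=T/2$. By Parseval's identity and \eqref{eq:smooth}, the Fourier coefficients of $\chi u_{\rm hi}$ have $\ell^2$ norm at most $B(T/2)^{-\beta}$. For $|p|\ge T$, the Cauchy--Schwarz inequality gives
\[
|\FT(\chi u_{\rm lo})(p)|^2\le\int_{|\omega|\ge|p|/2}|\FT\chi|^2\le C|p|^{-2\beta-2}.
\]
So the coefficients of $\chi u(\cdot-a)$ on $D_i$ have norm at most $C2^{-\beta i}$, and $\fn{\mathbf H_{[ij]}}\le C2^{-\beta(i+j)}$. By \eqref{eq:block},
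\begin{equation}\label{eq:bias}
\epsilon_m:=\|\mathbf H-\mathcal P_m\mathbf H\|\le C2^{-\beta m}.
\end{equation}

\subsubsection{Sampling Error}
The projection $\mathcal P_m$ keeps about $m2^m$ entries. The next lemma avoids the factor $m$ and uses only a second moment.

\begin{lem}[Spectral norm of the sampling error]\label{lem:noise}
Let $(\mathbf z_l,R_l)$, $1\le l\le N$, be i.i.d., with $R_l$ complex and square integrable. Put $\mathbf V_l=N^{-1}R_l\mathbf X(\delta_{\mathbf z_l})$. Then
\[
\E\Big\|\mathcal P_m\sum_l(\mathbf V_l-\E\mathbf V_l)\Big\|^2\le\frac{2^{m+12}}N\E|R_1|^2.
\]
\end{lem}
\begin{proof}
Let $\zeta_l$ be independent and uniform on the unit circle, and let $\varepsilon_l=\operatorname{sign}\operatorname{Re}\zeta_l$. Then $\E[\zeta_l\mid\varepsilon_l]=2\varepsilon_l/\pi$. By symmetrization and Jensen's inequality, the left side is at most
\[
4\E\Big\|\mathcal P_m\sum_l\varepsilon_l\mathbf V_l\Big\|^2\le\pi^2\E\|\mathcal P_m\mathbf Z\|^2,\quad\mathbf Z=\sum_l\zeta_l\mathbf V_l.
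\]
Condition on all $(\mathbf z_l,R_l)$, and put $\Phi(\zeta)=|N^{-1}\sum_l\zeta_lR_l|^2$. Expanding the fourth moment gives $\|\Phi\|_2\le\sqrt2N^{-2}\sum_l|R_l|^2$.

Let $T_1$ and $T_2$ be the rotations of the torus that multiply each $\zeta_l$ by $e^{-2\pi\mathrm ix_l}$ and by $e^{-2\pi\mathrm iy_l}$, respectively. Then $|Z_{pq}|^2=\Phi(T_2^qT_1^p\zeta)$.

The dominated ergodic theorem \cite[Sec.~1.6]{Kre} states that, for every measure preserving $T$ and every $F\ge0$,
\[
\Big\|\sup_{n\ge1}\frac1n\sum_{p=0}^{n-1}F\circ T^p\Big\|_2\le2\|F\|_2.
\]
Apply it to $T_j$ and $T_j^{-1}$. The operator $\mathcal S_jF=\sup_nn^{-1}\sum_{|p|<n}F\circ T_j^p$ then satisfies $\|\mathcal S_jF\|_2\le4\|F\|_2$. Thus $S=\mathcal S_1\mathcal S_2\Phi$ has mean at most $16\|\Phi\|_2$, and
\[
\fn{\mathbf Z_{[ij]}}^2\le\sum_{|p|<2^i}\sum_{|q|<2^j}|Z_{pq}|^2\le2^{i+j}S
\]
for all $i,j$ at once. By \eqref{eq:block},
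\[
\|\mathcal P_m\mathbf Z\|^2\le S\Big(\sum_{k=0}^m2^{k/2}\Big)^2\le12\cdot2^mS.
\]
Take expectations and use $\pi^2\cdot12\cdot16\sqrt2<2^{12}$.
\end{proof}

\subsubsection{Error Recursion}
Consider one update $g\mapsto g^+$ at level $m$, and put $\mathbf X=\mathbf X(\mu_g)$. The truncated SVD is a best approximation of rank at most $K$ in spectral norm. Hence
\[
\|\mathbf X(g^+)-\mathbf H\|\le2\|\mathcal P_m\mathbf X-\mathbf H\|.
\]
The matrix on the left has rank at most $2K$, so Parseval's identity gives
\[
\|g^+-f\|_2^2\le16K\big(\|\mathcal P_m(\mathbf X-\mathbf H)\|^2+\epsilon_m^2\big).
\]
Given $g$, we have $\E\mathbf X=\mathbf H$ and $\E|R_l|^2\le\|g-f\|_2^2+\sigma^2$. Lemma~\ref{lem:noise} with $N=2^{m+17}K$ yields
\[
\E\|g^+-f\|_2^2\le\tfrac12\big(\E\|g-f\|_2^2+\sigma^2\big)+16K\epsilon_m^2.
\]
Level $m_*-i$ is followed by $i(i+1)/2$ further updates. The final $g$ therefore satisfies
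\begin{align}
\E\|g-f\|_2^2\le{}&\sigma^2+2^{-(m_*+1)(m_*+2)/2}\|f\|_2^2\nonumber\\
&+32K\sum_{i=0}^{m_*}2^{-i(i+1)/2}\epsilon_{m_*-i}^2.\label{eq:rec}
\end{align}
Now $\|f\|_2\le KB$, $2^{m_*}\asymp M$, and $\sum_i2^{2\beta i-i(i+1)/2}$ converges for every $\beta$. With \eqref{eq:bias}, this proves the first claim. If $m_*<0$, then $M$ is bounded and the claim is immediate.

In Step 3), each entry of $\mathbf X(\mu)-\mathbf H$ has second moment at most $2(\E\|g-f\|_2^2+\sigma^2)/M$. Every $\psi\in\Psi_I$ has $\sum_p(1+p^2)|\FT\psi(p)|^2\le1$, so its Fourier series converges absolutely. Also $f=h$ on $I^2$. The Cauchy--Schwarz inequality gives
\begin{align}
\E\wn{\mu-h}^2&\le\sum_{p,q}\frac{\E|X_{pq}(\mu)-H_{pq}|^2}{(1+p^2)(1+q^2)}\nonumber\\
&\le\frac CM\big(\E\|g-f\|_2^2+\sigma^2\big).\label{eq:last}
\end{align}
This proves the second claim.

\subsection{Proofs of Lemma~\ref{lem:one} and Corollary~\ref{cor:lip}}

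The function $Q$ is odd and continuously differentiable. Under a)--e), for $t>0$,
\begin{align*}
Q(t)&=\int_0^\rho\psi_{\mathrm o}(x)\big[u(x-t)-u(x+t)\big]dx>0,\\
Q'(0)&=2\int_0^{\rho/2}\cos(\tfrac{\pi x}\rho)\big[u(x)-u(\rho-x)\big]dx>0.
\end{align*}
Since also $u>0$, it follows that $\lambda_1(u)>0$.

Let $\hat R(t)$ be the integral in \eqref{eq:est}, and let $R(t)$ be the same integral with $h$ in place of $\mu$. Then $|\hat R-R|\le\wn{\mu-h}$ on $[-r,r]$, and
\[
R(t)=\alpha_1Q(a_1-t)\int\psi_{\mathrm e}(y+b_1)u(y)dy.
\]
Since $R(a_1)=0$, the definition of $\hat a_1$ gives $|R(\hat a_1)|\le2\wn{\mu-h}$. Since $\psi_{\mathrm e}(y+b_1)\ge(\rho-|y|)_+$, we also have $|R(\hat a_1)|\ge\alpha_1\lambda_1(u)^2|\hat a_1-a_1|$. The same argument applies to $\hat b_1$, which proves the lemma.

For the corollary, note that $\int(u')^2\le2u(0)\|u'\|_\infty<\infty$. So $\chi u(\cdot-a)$ has a derivative in $L^2$, and its coefficients on $D_i$ have norm $o(2^{-i})$. As $\max(i,j)\ge(i+j)/2$, \eqref{eq:block} gives $\epsilon_m=o(2^{-m})$. By dominated convergence, the right side of \eqref{eq:rec} is $o(M^{-2})$ when $\sigma=0$. Apply \eqref{eq:last} and Lemma~\ref{lem:one}.

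\subsection{Proof of Lemma~\ref{lem:poly}}

Two classical results are used.
\begin{itemize}
\item \emph{Warren's bound} \cite{War}, in the form given in \cite{GJ}: $m\ge V$ real polynomials of degree at most $D$ in $V$ variables take at most $(8eDm/V)^V$ sign patterns in $\{-,0,+\}^m$.
\item \emph{Remez's inequality} \cite[Sec.~5.1]{BE}: if a polynomial of degree at most $n$ is bounded in modulus by $t$ on a subset of measure $s$ of a unit interval, then it is bounded by $(4/s)^nt$ on that interval.
\end{itemize}

By Cauchy's estimate on the circle of radius $\sqrt n$, the $j$th Taylor coefficient of $u$ has modulus at most $Be^{Bn}n^{-j/2}$. Truncating the series gives $g_0\in\mathcal Q_K$ with $|g_0-h|\le\epsilon:=C^nn^{-n/2}$ on $\mathcal A$. Hence $g-g_0\in\mathcal Q_{2K}$ is bounded by $t:=2\epsilon+M^{-M}$ at every sample point.

Put $\eta=n^{-1/8}$ and $S_F=\{\mathbf z\in\mathcal A:|F(\mathbf z)|\le t\}$. Let $\mathcal B$ be the event that, for some $F\in\mathcal Q_{2K}$, the set $S_F$ has area at most $\eta$ and contains all $M$ sample points. We bound its probability by the double sampling argument of \cite{VC}, with a large second sample.

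Draw $\lceil M/\eta\rceil$ further points, so that the total number $m$ lies in $[M/\eta,3M/\eta]$. On $\mathcal B$, fix a witness $S_F$. By Markov's inequality, it contains at most $4M$ of the new points with probability at least $\frac12$. It then contains at most $5M$ points in all.

Membership in $S_F$ is decided by the sign of $t^2-F(\mathbf z)^2$. This is a polynomial of degree at most 4 in $V=4Kn\le M/2$ coefficients. So the sets $S_F$ cut out at most $(32em/V)^V\le(C/\eta)^{M/2}$ subsets of the $m$ points. Given the unordered points, a fixed subset of size at most $5M$ contains the first $M$ points with probability at most $(5\eta)^M$. Therefore
\[
\Pr(\mathcal B)\le2(C/\eta)^{M/2}(5\eta)^M\le C^Mn^{-M/16}.
\]

Outside $\mathcal B$, the set $S_{g-g_0}$ has area more than $\eta$. The values of $x$ at which its vertical section has length at least $\eta/2$ then form a set of measure at least $\eta/2$. Remez's inequality, first in $y$ and then in $x$, gives
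\[
\sup_{\mathcal A}|g-g_0|\le(8/\eta)^{2n}t\le C^nn^{-n/4}.
\]
The lemma follows because $\wn{g-h}\le\sup_{\mathcal A}|g-h|$.

\subsection{Proof of Lemma~\ref{lem:nondeg}}

1) For $\psi\in\Psi_J$, the function $t\mapsto\int\psi(x+t)(u-v)(x)dx$ has supremum norm and Lipschitz constant at most $\|u-v\|_2$. Hence $\|\nu*(u-v)\|_J\le\|u-v\|_2\bl{\nu}$, which settles $K\ge2$. For $K=1$, take $\psi=(\rho-|x|)_+$ and $\psi=\psi_{\mathrm o}$. In the second case the function vanishes at $t=0$, so its quotient by $t$ is at most $\|u-v\|_2$ in modulus.

2) Suppose that $\bl{\nu_n-\tilde\nu_n}=1$ and $\|(\nu_n-\tilde\nu_n)*u\|_J\to0$. Pass to a subsequence along which the numbers of atoms are constant and the atoms converge. By separation, each distinct limit $t_i$ attracts at most one atom of each measure. So
\[
\nu_n-\tilde\nu_n=\sum_i\Big(p_{in}\delta_{t_{in}}+q_{in}\frac{\delta_{s_{in}}-\delta_{t_{in}}}{s_{in}-t_{in}}\Big),
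\]
where $s_{in}\ne t_{in}$ both tend to $t_i$, and $q_{in}=0$ if only one point is needed. We have $\sum_i(|p_{in}|+|q_{in}|)\ge1$. Divide by this sum, pass to a further subsequence, and test against $C_c^\infty(-\rho,\rho)$. In the limit,
\[
\sum_i\big(p_iu(\cdot-t_i)-q_iu'(\cdot-t_i)\big)=0\quad\text{on }(-\rho,\rho),
\]
with $\sum_i(|p_i|+|q_i|)=1$. This contradicts the hypothesis.

3) For a Gaussian, the hypothesis of 2) reduces to the linear independence of the functions $e^{2\gamma t_ix}$ and $xe^{2\gamma t_ix}$. The hypothesis also holds for $w(x)+\kappa/(1+x^2)$ with $w$ entire and $\kappa>0$, because the poles at $t_i+\mathrm i$ cannot cancel. Take for $w$ the convolution of $u$ with a narrow Gaussian, take $\kappa$ small, and normalize. This proves density. Openness follows from 1).

\subsection{Proof of Theorem~\ref{thm:stab}}

Let $\epsilon=\wn{\tilde h-h}$. Since $\mathcal E$ is bounded, we may assume that $\epsilon$ is below any fixed positive constant. Put $u_k=u(\cdot-a_k)$ and $v_k=u(\cdot-b_k)$. For the candidate, put $\tilde u_l=\tilde u(\cdot-\tilde a_l)$ and $\tilde v_l=\tilde u(\cdot-\tilde b_l)$.

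\subsubsection{Comparison of the Signature Spaces}
Testing $\sum_kc_k\delta_{a_k}$ against tents of height and half-width $\Delta$, and using $\lambda_K(u)\ge\lambda$, we get
\begin{equation}\label{eq:indep}
\Big\|\sum_kc_ku_k\Big\|_I\ge\Big\|\sum_kc_ku_k\Big\|_J\ge\lambda\Delta\max_k|c_k|.
\end{equation}
The left side is the support function of the compact convex set $\{(\int\psi u_k)_k:\psi\in\Psi_I\}$. This set therefore contains the $\ell^1$ ball of radius $\lambda\Delta$. The same holds for the $v_k$. So there are $\phi_k,\psi_k\in(\lambda\Delta)^{-1}\Psi_I$ with
\[
\int\phi_ku_l=\int\psi_kv_l=\delta_{kl}.
\]

The function $w_k=\alpha_k^{-1}\int\tilde h(\cdot,y)\psi_k(y)dy$ lies in the span of the $\tilde u_l$, and $\|w_k-u_k\|_I\le C\epsilon$. By \eqref{eq:indep}, the $K$ functions $w_k$ are linearly independent, so they form a basis of that span. Write
\[
\tilde u_l=\gamma\sum_kP_{lk}w_k,
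\]
with $\gamma\ne0$ chosen so that all $|P_{lk}|\le1$ and some entry equals 1. Then
\begin{equation}\label{eq:P}
\Big\|\tilde u_l/\gamma-\sum_kP_{lk}u_k\Big\|_I\le C\epsilon.
\end{equation}
Put $\nu_l=\sum_kP_{lk}\delta_{a_k-\tilde a_l}\in\mathcal N$. Since $J+\tilde a_l\subset I$, \eqref{eq:P} gives $\|\tilde u/\gamma-\nu_l*u\|_J\le C\epsilon$. Both $u$ and $\tilde u$ are even, so the same bound holds for the reflection $\check\nu_l$ of $\nu_l$. By the definition of $\lambda_K$, there is a constant $C_1$ such that, for all $l,m$,
\begin{equation}\label{eq:nu}
\bl{\nu_l-\nu_m}\le C_1\epsilon,\qquad\bl{\check\nu_l-\nu_m}\le C_1\epsilon.
\end{equation}

\subsubsection{Matching on One Axis}
Suppose that $\nu_l$ has an atom at $t$ whose weight $p$ satisfies $|p|>4C_1\epsilon/\Delta$. Put $d=C_1\epsilon/|p|<\Delta/4$. For each $m$, test $\nu_l-\nu_m$ against the tent centered at $t$ whose height and half-width equal $\min\{\Delta,\min_k|a_k-\tilde a_m-t|\}$. This tent vanishes at the other atoms of $\nu_l$ and at all atoms of $\nu_m$. By \eqref{eq:nu}, there is an index $\iota(m)$ with
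\begin{equation}\label{eq:match}
|a_{\iota(m)}-\tilde a_m-t|\le d.
\end{equation}
The $\tilde a_m$ are $\Delta$-separated, so $\iota$ is a permutation.

Let $s=K^{-1}\sum_k(a_k-\tilde a_k)$. Averaging \eqref{eq:match} over $m$ gives $|s-t|\le d$. The same argument for $\check\nu_l$ gives $|s+t|\le d$. Hence $|t|\le d<\Delta/4$.

Apply this to an atom of weight 1, and fix the resulting $\iota$. Then
\[
|a_{\iota(l)}-\tilde a_l|\le2C_1\epsilon\quad\text{for all }l.
\]
For $k\ne\iota(l)$ we have $|a_k-\tilde a_l|\ge\Delta/2$, so the bound on $|t|$ forces $|P_{lk}|\le4C_1\epsilon/\Delta$. Testing \eqref{eq:nu} against the constant 1 shows that the row sums of $P$ differ by at most $C_1\epsilon$. As one entry equals 1, it follows that $P_{lk}=\delta_{k,\iota(l)}+O(\epsilon)$. By \eqref{eq:P},
\[
\int\phi_k\tilde u_l=\gamma\big(\delta_{k,\iota(l)}+O(\epsilon)\big).
\]
On the other axis we obtain in the same way a scalar $\gamma'$ and a permutation $\iota'$ with $|b_{\iota'(l)}-\tilde b_l|\le C\epsilon$ and $\int\psi_j\tilde v_l=\gamma'(\delta_{j,\iota'(l)}+O(\epsilon))$.

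\subsubsection{Pairing the Axes}
It remains to show that $\iota=\iota'$. Put $A_l=\gamma\gamma'\tilde\alpha_l$. Testing $h-\tilde h$ against $\phi_k(x)\psi_j(y)$ gives
\[
\alpha_k\delta_{kj}=\sum_lA_l\big(\delta_{k,\iota(l)}\delta_{j,\iota'(l)}+O(\epsilon)\big)+O(\epsilon).
\]
Take $(k,j)=(\iota(l),\iota'(l))$ for an $l$ that maximizes $|A_l|$. This shows $\max_l|A_l|\le C$. If $\iota(l)\ne\iota'(l)$ for some $l$, then the choice $k=j=\iota(l)$ gives $\alpha_k=O(\epsilon)$. This contradicts $\alpha_k\ge1/B$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $u_*$ be the signature of $h_*$. We shift all sources by $(t,0)$ with $|t|\le\delta$, and replace $u_*$ by a nearby function $u_\theta$. The shift preserves \eqref{eq:sep}, and it keeps the sources in $[-r,r]^2$ for small $\delta$. Property e) is restored, without changing the field, by dividing $u_\theta$ by $\|u_\theta\|_2$ and multiplying the powers by $\|u_\theta\|_2^2$.

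Averaging the estimated first coordinates turns any location estimator into an estimator of $t$ with error at most $\mathcal E$. It therefore suffices to bound the Bayes risk for $t$ from below.

\subsubsection{A Noise-free Information Inequality}
The following lemma adapts the proof of the van Trees inequality \cite{GL}. Let $\varpi(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $\ell=\varpi'/\varpi$, so that $\int\ell^2\varpi=\pi^2$. Let $t/\delta$ and the finitely many coordinates $\theta_j$ be independent with density $\varpi$. Write $\partial_j=\partial/\partial\theta_j$.

\begin{lem}\label{lem:vt}
Let $\mathbf y(t,\theta)\in\R^M$ be polynomial in $\theta$, with coefficients Lipschitz in $t$. Suppose that for almost every $t$,
\begin{equation}\label{eq:flow}
\partial_t\mathbf y=\sum_jv_j\partial_j\mathbf y,
\end{equation}
where the $v_j(t,\theta)$ are measurable, $C^1$ in $\theta$, and bounded together with their $\theta$-derivatives. Put $Z=\sum_j(\partial_jv_j+v_j\ell(\theta_j))$. Then every measurable $T$ satisfies
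\[
\E(T(\mathbf y)-t)^2\ge\big(\pi^2\delta^{-2}+\E Z^2\big)^{-1}.
\]
\end{lem}
\begin{proof}
We may assume that $T(\mathbf y)$ is square integrable. Since $C_c^\infty(\R^M)$ is dense in $L^2$ of the law of $\mathbf y$, we may then take $T\in C_c^\infty$. For $G=T(\mathbf y)-t$, \eqref{eq:flow} gives $\sum_jv_j\partial_jG-\partial_tG=1$. Integration by parts, with $\varpi(\pm1)=0$, yields
\[
1=\E\big[G\,\big(\delta^{-1}\ell(t/\delta)-Z\big)\big].
\]
It also yields $\E[Z\mid t]=0$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The lemma is applied conditionally on the sample points, the noise, and any randomness of the estimator. The vector $\mathbf y=(\mathsf y_1,\dots,\mathsf y_M)$ holds the noise-free field values.

\subsubsection{Signatures of Finite Smoothness}
Let $\gamma=\min(\beta,2)$ and $w(x)=e^{-|x|^\gamma}$. Fix an even smooth function $\phi$ with $0\le\phi\le1$, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. Let $N$ be a large constant integer multiple of $M$, to be chosen below. For a small constant $\kappa>0$, put $\delta=1/N$, $\epsilon=\kappa^2N^{-\beta}$, and
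\begin{align*}
\phi_j(x)&=\phi(Nx-j)+\phi(Nx+j),\\
u_\theta&=u_*+\kappa w+\epsilon\eta,\qquad\eta=\sum_{j=0}^N\theta_j\phi_j.
\end{align*}
The function $\eta$ is even, is supported in $[-2,2]$, and satisfies $|\eta^{(m)}|\le C_mN^m$ for each $m\ge0$. For $x>0$ it follows that
\[
\epsilon|\eta'(x)|\le C\epsilon N\min(1,Nx)\le C\kappa^2x^{\gamma-1}.
\]
Also $-w'(x)\ge e^{-4}x^{\gamma-1}$ on $(0,2]$. So, for small $\kappa$, the function $\kappa w+\epsilon\eta$ decreases to zero on $x>0$. Hence $u_\theta$ satisfies a)--d), with a bounded Lipschitz constant, and $u_\theta\ge u_*(1)>0$ on $[-1,1]$.

For an integer $m\ge\beta$, the $L^2$ norm of $\FT(\epsilon\eta)$ on $|\omega|\ge T$ is at most $C\epsilon\min\{1,(N/T)^m\}\le C\kappa^2T^{-\beta}$. The transform $\FT w$ is a symmetric stable density of index $\gamma$, so it is $O((1+|\omega|)^{-1-\beta})$. Moreover, $\|u_\theta-u_*\|_2\le C\kappa$. By part 1) of Lemma~\ref{lem:nondeg}, we can fix $\kappa$, independently of $N$, so that all these fields lie in $\mathcal F_\beta(B,\lambda)$. Until $N/M$ is chosen, the constants below do not depend on it.

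\subsubsection{Geometry of the Sample Points}
The \emph{distances} of a coordinate $x_l$ are the numbers $|x_l-a_k|$, and those of $y_l$ are the numbers $|y_l-b_k|$. Call two of the $2M$ coordinates \emph{close} if a distance of one is within $5/N$ of a distance of the other. Given one coordinate, another is close to it with probability at most $p=20K^2/N$. Put $q=4eMp$, and take $N/M$ large enough that $q\le\frac15$.

Let $\mathcal D$ be the event that every nonempty set of samples has a coordinate that is close to no other coordinate of the set. If $\mathcal D$ fails for a set of $m$ samples, the closeness graph on their $2m$ coordinates has no isolated vertex. Two-color a spanning forest and enlarge the smaller color class to $m$ coordinates. Each of the other $m$ coordinates is then close to one of these. By independence,
\[
\Pr(\mathcal D^c)\le\sum_{m\ge1}\binom Mm\binom{2m}m(mp)^m\le\sum_{m\ge1}q^m\le\tfrac14.
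\]

Join two samples if a coordinate of one is close to a coordinate of the other. Let $n_l$ be the size of the component of sample $l$. Counting labeled trees gives
\begin{equation}\label{eq:comp}
\Pr(n_l\ge m)\le\binom{M-1}{m-1}m^{m-2}(4p)^{m-1}\le q^{m-1}.
\end{equation}

\subsubsection{Compensating the Shift}
On $\mathcal D$, remove samples one at a time and number them in that order, so that sample $l$ has a coordinate close to no coordinate of a later sample. Take one distance $d_l$ of this coordinate, and let $j_l\in\{0,\dots,N\}$ be a nearest integer to $Nd_l$.

The shift changes each distance by at most $1/N$. So $\phi_{j_l}\ge1$ at the shifted value of $d_l$. If $\phi_{j_l}$ is nonzero at any other shifted distance, then that distance was within $5/N$ of $d_l$ before the shift. Consequently $\mathsf y_i$ depends on $\theta_{j_l}$ only if $i=l$, or if $i<l$ and the two samples are joined. In particular, the $j_l$ are distinct.

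Define $A_{il}=\epsilon^{-1}\partial_{j_l}\mathsf y_i$. By the product rule, $A_{il}$ is a sum of $2K$ terms of the form $\alpha_k\phi_{j_l}(\cdot)u_\theta(\cdot)$, all nonnegative. So $0\le A_{il}\le C$ and $A_{ll}\ge c$. The matrix $\mathbf A$ is triangular, and it is block diagonal over the components. By back substitution, the inverse of a block of size $m$ has entries at most $C^m$ in modulus.

Set $v_{j_l}=\epsilon^{-1}(\mathbf A^{-1}\partial_t\mathbf y)_l$, and set all other $v_j$ to zero. Then \eqref{eq:flow} holds. The entries of $\partial_t\mathbf y$, $\partial_j\mathbf A$ and $\partial_j\partial_t\mathbf y$ are bounded by $C$, because $\epsilon N\le1$. Hence, on a component of size $m$, both $|v_{j_l}|$ and $|\partial_{j_l}v_{j_l}|$ are at most $C^m/\epsilon$.

Split $Z$ into one sum for each component. Condition on $t$ and on the $\theta_j$ with $j\notin\{j_1,\dots,j_M\}$. Each sum then depends only on the $\theta_{j_l}$ of its own component, and it has mean zero by integration by parts. The sums are therefore orthogonal. For some constant $C_2\ge1$,
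\[
\E Z^2\le\epsilon^{-2}\sum_{l=1}^MC_2^{n_l}.
\]

Now fix $N/M$ so large that also $q\le1/(2C_2)$. By \eqref{eq:comp}, the last sum has mean at most $2C_2M$. By Markov's inequality, with probability at least $\frac12$ the event $\mathcal D$ holds and the sum is at most $8C_2M$. Lemma~\ref{lem:vt} shows that the Bayes risk is at least
\[
\tfrac12\big(\pi^2N^2+8C_2M\epsilon^{-2}\big)^{-1}\ge cM^{-2\beta-1}.
\]

For $\sigma>0$, compare $h_*$ with its shift by $t=c\sigma/\sqrt M$. Since $h_*$ is Lipschitz, the Kullback--Leibler divergence between the two laws of the data is at most $CMt^2/\sigma^2$, which is bounded. The two-point method \cite[Ch.~2]{Tsy} gives a risk of at least $c\sigma^2/M$. Taking the larger of the two bounds proves part 1).

\subsubsection{Gaussian-type Signatures}
Now let $n=2KM$, $\delta=M^{-3}/4$, and
\[
u_\theta(x)=u_*(x)+n^{-2}\sum_{j=0}^{n-1}(1+\theta_j)e^{-(1+j/n)x^2}.
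\]
The added term is a nonnegative combination of Gaussians, so a)--d) hold. Its $L^2$ norm is $O(1/n)$, and its modulus at $\zeta\in\mathbb C$ is at most $(2/n)e^{2|\zeta|^2}$. The bounds on the powers of $h_*$ force $B\ge2$. By part 1) of Lemma~\ref{lem:nondeg}, all these fields lie in $\mathcal G(B,\lambda)$ for large $M$.

There are $n$ distances in all. Any two are within $M^{-3}$ of each other with probability $O(M^{-3})$. For two distances of the same coordinate, this follows from \eqref{eq:sep}, since the coordinate must then be near the midpoint of two source coordinates. So, with probability at least $\frac12$, the shifted distances $d_1(t),\dots,d_n(t)\in[0,1]$ differ pairwise by at least $M^{-3}/2$ for all $|t|\le\delta$. The nodes $\omega_i=e^{-d_i(t)^2/n}$ then differ pairwise by at least $cM^{-7}$.

On this event, define $v$ by the Vandermonde system
\[
n^{-2}e^{-d_i(t)^2}\sum_{j=0}^{n-1}v_j\omega_i^j=\partial_t\big[u_\theta(d_i(t))\big],\quad1\le i\le n.
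\]
The left side equals $\sum_jv_j\partial_ju_\theta(d_i(t))$. Each $\mathsf y_l$ is a polynomial in the values $u_\theta(d_i(t))$, so \eqref{eq:flow} follows from the chain rule.

By Lagrange's formula, the inverse Vandermonde matrix has entries at most $2^n(cM^{-7})^{-n}$ in modulus. The right sides are affine in $\theta$ with bounded coefficients. Hence $|v_j|$ and $|\partial_jv_j|$ are at most $M^{CM}$, and $\E Z^2\le M^{CM}$. Lemma~\ref{lem:vt} proves part 2).

\end{document}
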